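\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\ST}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\BM}{\mathsf W}
\DeclareMathOperator{\dive}{div}

\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF CONSISTENCY FOR TRAJECTORY INFERENCE\\ FROM LINEAGE TREES}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cell division distorts the snapshots from which one hopes to infer the motion of individual cells. Ventre et al.\ showed that lineage trees remove this distortion when no cell dies and every cell is observed: if a cell of generation $m$ receives the weight $2^{-m}$, the global Waddington-OT estimator converges to the law of the underlying SDE. Their proof derives a system of master equations and then calls on the convergence theory of Lavenant et al. We give a short, self-contained proof that replaces both parts. The main step is to pass to the limit in the first-order optimality condition of the estimator rather than in the functional. After completing a square, this rests on the fact that a product of narrowly convergent measures converges narrowly. No regularity estimate on the minimizers is needed, and the argument applies to Euclidean space as well as to compact manifolds.
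\end{abstract}

\tableofcontents

\section{Introduction}

Sequencing a cell destroys it. A time-course of single-cell measurements therefore consists of independent samples from the temporal marginals of a stochastic process, and trajectory inference asks for the law of the whole process. Lavenant, Zhang, Kim and Schiebinger~\cite{LZKS} proposed a convex estimator for this problem, global Waddington-OT (gWOT). They proved on compact manifolds that it is consistent for SDEs with gradient drift, even with one cell per timepoint. Ventre, Forrow, Gadhiwala, Chakraborty, Angel and Schiebinger~\cite{V} extended this guarantee to cells that divide at an unknown rate, using the generation numbers recorded in lineage trees.

\bigskip

The proof in~\cite{V} has two parts. The first identifies the mean of the reweighted data through an infinite system of PDEs. The second is an appeal to three theorems of~\cite{LZKS}, and most of the difficulty lies there. That work follows a $\Gamma$-convergence scheme, in which curves of marginals are regularized by the heat flow and controlled through a dual formula for the entropy. Gu, Chien and Greenewald~\cite{GCG} follow the same scheme for partially observed processes. Rates are known for the smoothed marginals of a related estimator~\cite{YNCY}, and for Schr\"odinger bridges with many prescribed marginals~\cite{YKS1,YKS2}, but these results do not contain the theorem considered here. We know of no proof of it other than the combination of~\cite{V} and~\cite{LZKS}.

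\bigskip

In this article we prove the main theorem of~\cite{V} directly, using no result from either paper. On $\mathbb R^g$ the tools are It\^o's formula, Girsanov's theorem, Hoeffding's inequality and the basic properties of relative entropy. On a manifold, one step also uses the classical pointwise bound for the heat flow of $1$-forms.

\subsubsection*{Mathematical overview}

During the time interval $[0,T]$, cells move in a space $\X$ according to
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla\Psi(t,X_t)\,\dd t+\sqrt\tau\,\dd B_t,\qquad X_0\sim\mu_0,
\end{equation}
and divide at rate $b(t,x)$. Let $P^\tau$ be the path-measure of \eqref{eq:sde}, and $W^\tau$ that of a Brownian motion with diffusivity $\tau$. At each of $N$ times $t_i$ one observes $K_i\ge1$ complete trees. The $j$-th leaf of the $k$-th tree has position $x_{j,k,i}$ and has gone through $m_{j,k,i}$ divisions. The reweighted distributions of~\cite{V} and the gWOT functional are
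\begin{gather}
\hat p_{t_i}=\frac1{K_i}\sum_{k=1}^{K_i}\sum_j 2^{-m_{j,k,i}}\,\delta_{x_{j,k,i}},\label{eq:phat}\\
F_{N,\lambda,h}(R)=\tau H(R|W^\tau)+\frac1\lambda\sum_{i=1}^N(t_{i+1}-t_i)\,H(\Phi_h*\hat p_{t_i}\,|\,R_{t_i}),\label{eq:F}
\end{gather}
where $H$ is the relative entropy, $\Phi_h$ is the Gaussian kernel of width $h$, and $R_t$ is the marginal of the path-measure $R$ at time $t$. We prove the following result (\cite{V}, Theorems 1 and 7), whose precise form is Theorem~\ref{thm:main} below.

\begin{theo}\label{thm:short}
Suppose that cells do not die and that the timepoints become dense in $[0,T]$. If first $N\to\infty$ and then $\lambda,h\to0$, the minimizer $R_{N,\lambda,h}$ of \eqref{eq:F} tends narrowly to $P^\tau$.
\end{theo}

The delicate limit is $N\to\infty$. The individual $\hat p_{t_i}$ need not converge, and \eqref{eq:F} integrates them against the logarithm of densities that themselves depend on the data. Our way around this is as follows. Write $r_N(t,x)$ and $s(t,x)$ for the marginal densities of the minimizer $R_N$ and of a competitor $Q$, and $\gamma_N$ for the smoothed data seen as one measure on $[0,T]\times\X$. Moving $R_N$ slightly towards $Q$ gives
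\[
\tau H(R_N|W^\tau)+\frac1\lambda\Big\langle\frac{s}{r_N}-1,\gamma_N\Big\rangle\le\tau H(Q|W^\tau).
\]
Now $s/r_N\ge2\varphi\sqrt s-\varphi^2r_N$ for every test function $\varphi$, and $\langle\varphi^2r_N,\gamma_N\rangle$ is the integral of one fixed bounded continuous function against the product of $R_N$ and the data. Narrow convergence is therefore enough to take the limit. We never regularize the minimizers, bound their densities from below, or estimate their modulus of continuity.

\bigskip

Several ingredients come from earlier work. The weights $2^{-m}$ are those of~\cite{V}. We interpret them by the classical spine construction (see~\cite{HH}); that a randomly chosen line of descent follows the SDE is already remarked in~\cite{LZKS}. The intermediate functional \eqref{eq:G}, the way we let $\lambda,h\to0$, and the compact versions of Lemmas~\ref{lem:smooth} and~\ref{lem:ident} are due to~\cite{LZKS}, where the second lemma is traced back to~\cite{Fo,CL}. Our proof of that lemma is the usual Girsanov argument with an added approximation. Randomly translating a path-measure, as we do for Lemma~\ref{lem:smooth}, is a device used in a similar spirit in~\cite{BaMo}. Finally, perturbing an estimator along a segment is standard in nonparametric maximum likelihood~\cite{Li,Pf,vdG}, and a first-order condition underlies the algorithm of~\cite{CZHS}. Our main contribution is the passage to the limit in Section~\ref{sec:dense}.

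\subsection*{Organization of the paper}

Section~\ref{sec:setting} fixes the assumptions. Section~\ref{sec:spine} proves a law of large numbers for the reweighted data. Section~\ref{sec:dense} treats the limit $N\to\infty$, and Section~\ref{sec:main} completes the proof. Appendix~\ref{app:manifold} contains the one step that differs on a manifold, and Appendix~\ref{app:as} concerns the mode of convergence.

\section{Setting and mathematical assumptions}\label{sec:setting}

\subsection{Description of the model and of the data}

The model of~\cite{V} is written in Euclidean space, while the theorems it invokes are proved on compact manifolds. We cover both: $\X$ is either $\mathbb R^g$ or a compact connected Riemannian manifold without boundary. Its volume measure is $\dd x$, and $\Phi_h*$ is the operator $e^{h^2\Delta/2}$, whose kernel $\Phi_h(x,y)$ is symmetric, positive, bounded and continuous. We identify absolutely continuous measures on $\X$ with their densities, write $\langle f,\mu\rangle=\int f\,\dd\mu$, and set $\ST=[0,T]\times\X$.

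Path-measures are probability measures on $\Omega=C([0,T],\X)$. This loses nothing compared with c\`adl\`ag paths: laws of finite entropy are carried by $\Omega$, and narrow convergence on $\Omega$ implies narrow convergence on the Skorokhod space.

\begin{assu}[Data]\label{as:data}
Each tree starts from one cell of law $\mu_0$. Cells follow \eqref{eq:sde} and never die. At a bounded rate $b(t,x)$, a cell is replaced by two daughters at the same position, which then evolve independently. For each $N$ the observed trees are independent, and the times $0=t_0\le t_1<\dots<t_N\le T\le t_{N+1}$ satisfy
\[
\delta_N:=\max_{0\le i\le N}(t_{i+1}-t_i)\longrightarrow0 .
\]
\end{assu}

The times and the numbers $K_i\ge1$ may depend on $N$, and the datasets for different $N$ may be coupled in any way. We put $w_i=t_{i+1}-t_i$.

\begin{assu}[Potential]\label{as:pot}
The function $\Psi$ is Borel and, on bounded subsets of $\X$, Lipschitz in $x$ uniformly in $t$. The weak solution of \eqref{eq:sde} does not explode, and $\int_0^T\langle|\nabla\Psi(t,\cdot)|^2,P^\tau_t\rangle\,\dd t<\infty$.
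\end{assu}

\begin{assu}[Initial laws]\label{as:init}
The initial law $W_0^\tau$ of the reference process has a density, and
\[
\limsup_{h\to0}H(\Phi_h*\mu_0\,|\,W^\tau_0)\le H(\mu_0|W_0^\tau)<\infty .
\]
\end{assu}

\begin{rem}
The statement in~\cite{V} leaves $W_0^\tau$ and the regularity of $\Psi$ implicit. Some link between $\mu_0$ and $W_0^\tau$ is necessary, since every minimizer starts in the support of $W_0^\tau$. Assumptions~\ref{as:pot} and~\ref{as:init} hold in the following two cases.
\begin{enumerate}
\item $\X$ is compact, $\Psi$ is $C^2$, $W_0^\tau$ is uniform and $H(\mu_0|W_0^\tau)<\infty$. These are the hypotheses of the theorems of~\cite{LZKS} on which~\cite{V} relies. Assumption~\ref{as:init} is then Jensen's inequality.
\item $\X=\mathbb R^g$, $|\nabla\Psi(t,x)|\le C(1+|x|)$, $W_0^\tau$ is a nondegenerate Gaussian and $H(\mu_0|W_0^\tau)<\infty$. This includes globally Lipschitz drifts. Here $\mu_0$ has a second moment, which gives Assumption~\ref{as:pot} by Gr\"onwall's lemma. Also $H(\mu_0|W_0^\tau)=\int\mu_0\ln\mu_0+\langle U,\mu_0\rangle$ with $U$ a quadratic polynomial. Convolution does not increase the first term and changes the second by $O(h^2)$.
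\end{enumerate}
\end{rem}

\subsection{Standard facts on relative entropy}

For probability measures on a Polish space, $H$ is jointly lower semicontinuous for narrow convergence, and does not increase when the same Markov kernel is applied to both arguments. The function $H(\cdot|W)$ has compact sublevel sets and is strictly convex where it is finite (see~\cite{DE}). Pinsker's inequality states that $2\|R-W\|_{\rm TV}^2\le H(R|W)$.

Let $\BM^\mu$ denote Brownian motion with diffusivity $\tau$ and initial measure $\mu$. Conditioning on $X_0$ gives the chain rule
\begin{equation}\label{eq:chain}
H(R|W^\tau)=H(R_0|W_0^\tau)+H(R|\BM^{R_0}).
\end{equation}
Let $Q$ and $Q'$ be the laws of non-exploding diffusions with diffusivity $\tau$ and the same initial law, with a locally bounded drift $v$ and a bounded drift $v'$ respectively. Girsanov's theorem (see~\cite{Fo,Le}) gives
\begin{equation}\label{eq:girsanov}
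H(Q|Q')=\frac1{2\tau}\int_0^T\big\langle|v-v'|^2(t,\cdot),Q_t\big\rangle\,\dd t .
\end{equation}
In particular, $H(P^\tau|W^\tau)<\infty$ under our assumptions.

\section{Removing the proliferation along a random lineage}\label{sec:spine}

The weight $2^{-m}$ is the probability of reaching a given cell by tossing a fair coin at each division. This is all we need to know about branching.

\begin{prop}\label{prop:spine}
Each $\hat p_{t_i}$ is a random probability measure with mean $P^\tau_{t_i}$.
\end{prop}

\begin{proof}
It suffices to consider one tree, which is almost surely finite on $[0,T]$ because $b$ is bounded. Label its cells by binary words, the daughters of $u$ being $u0$ and $u1$. An infinite word determines a line of descent. At each division along this line, the path is restarted from its current position with the same dynamics \eqref{eq:sde}. By the strong Markov property at the division times, this path has law $P^\tau$.

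Now draw the infinite word by fair coin tosses, independently of the tree, and call the resulting path $Y$. It still has law $P^\tau$. Given the tree, the line passes through a particular cell of generation $m$ with probability $2^{-m}$. The sum $\sum_j2^{-m_j}\delta_{x_j}$ over the cells alive at time $t$ is therefore the conditional law of $Y_t$ given the tree. It has mass one and mean $P_t^\tau$.
\end{proof}

\begin{cor}\label{cor:lln}
With $p_t=P_t^\tau$, the convergence
\begin{equation}\label{eq:lln}
\nu_N:=\sum_{i=1}^Nw_i\,\delta_{t_i}\otimes\hat p_{t_i}\ \longrightarrow\ \nu:=\dd t\,p_t(\dd y)\qquad\text{narrowly on }\ST
\end{equation}
holds in probability. It holds almost surely if $\delta_N\ln N\to0$.
\end{cor}

\begin{proof}
Let $f\in C_b(\ST)$ with $|f|\le1$. By Proposition~\ref{prop:spine}, $\mathbf E\langle f,\nu_N\rangle$ is a Riemann sum of the continuous function $t\mapsto\langle f(t,\cdot),P_t^\tau\rangle$, so it tends to $\langle f,\nu\rangle$. The $N$ terms of $\langle f,\nu_N\rangle$ are independent and the $i$-th lies in $[-w_i,w_i]$. Hoeffding's inequality gives
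\[
\mathbf P\big(|\langle f,\nu_N\rangle-\mathbf E\langle f,\nu_N\rangle|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2}{2\,t_{N+1}\,\delta_N}\Big).
\]
This tends to $0$, and is summable if $\delta_N\ln N\to0$. Countably many functions $f$ determine narrow convergence, so both claims follow.
\end{proof}

\section{Passing to the limit of dense timepoints}\label{sec:dense}

This section is deterministic, and $\lambda,h>0$ are fixed. We first record an elementary fact about marginal densities.

\begin{lem}\label{lem:density}
If $Q\ll W^\tau$, there is a Borel function $s$ on $\ST$ such that $Q_t=s(t,x)\,\dd x$ for every $t$. For each $\eta>0$ there is a nonnegative $\tilde s\in C_b(\ST)$ with $\sup_t\int|s-\tilde s|(t,x)\,\dd x\le\eta$.
\end{lem}

\begin{proof}
Let $\BM^{t,x}$ be the law of the path made of two independent Brownian motions with diffusivity $\tau$, leaving $x$ at time $t$ forwards and backwards in time. It is narrowly continuous in $(t,x)$. By reversibility, $\BM^{\dd x}=\int\BM^{t,x}\,\dd x$ for every $t$. Since $W_0^\tau$ has a density, we can write $Q=f\,\BM^{\dd x}$, and we take $s(t,x)=\langle f,\BM^{t,x}\rangle$. Choose a nonnegative $\tilde f\in C_b(\Omega)$ within $\eta$ of $f$ in $L^1(\BM^{\dd x})$, and take $\tilde s(t,x)=\langle\tilde f,\BM^{t,x}\rangle$.
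\end{proof}

For a narrowly continuous curve $(p_t)$ of probability measures on $\X$, define
\begin{equation}\label{eq:G}
G_{\lambda,h}(R)=\tau H(R|W^\tau)+\frac1\lambda\int_0^TH(\Phi_h*p_t\,|\,R_t)\,\dd t .
\end{equation}
Both $F_{N,\lambda,h}$ and $G_{\lambda,h}$ are lower semicontinuous, have compact sublevel sets and are strictly convex where finite. Each therefore has a unique minimizer unless it is identically infinite.

\begin{prop}\label{prop:dense}
Let the probability measures $\hat p_{t_i}$ satisfy \eqref{eq:lln} along a sequence of values $N\to\infty$, and suppose that none of the functionals $F_{N,\lambda,h}$, $G_{\lambda,h}$ is identically infinite. Then, along this sequence, the minimizer $R_N$ of $F_{N,\lambda,h}$ converges narrowly to the minimizer of $G_{\lambda,h}$.
\end{prop}

\begin{proof}
Set $q(t,\cdot)=\Phi_h*p_t$ and
\[
\gamma_N=\sum_{i=1}^Nw_i\,\delta_{t_i}\otimes(\Phi_h*\hat p_{t_i}),\qquad\gamma=q(t,x)\,\dd t\,\dd x .
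\]
Since $\Phi_h*$ preserves $C_b(\ST)$, \eqref{eq:lln} implies $\gamma_N\to\gamma$ narrowly. Let $Q$ be any path-measure with $H(Q|W^\tau)<\infty$, and let $r_N$ and $s$ be the marginal densities of $R_N$ and $Q$.

\bigskip

\underline{Step 1}: \emph{the optimality condition.} As $F_{N,\lambda,h}(R_N)$ is finite, $r_N>0$ holds $\gamma_N$-almost everywhere. Comparing $R_N$ with $(1-\varepsilon)R_N+\varepsilon Q$ and using the convexity of $H(\cdot|W^\tau)$, we get
\[
0\le\varepsilon\tau\big(H(Q|W^\tau)-H(R_N|W^\tau)\big)-\frac1\lambda\Big\langle\ln\Big(1-\varepsilon+\varepsilon\frac s{r_N}\Big),\gamma_N\Big\rangle .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma applies because $\varepsilon^{-1}\ln(1-\varepsilon)\ge-2$ for $\varepsilon\le\frac12$, and gives
\begin{equation}\label{eq:foc}
\tau H(R_N|W^\tau)+\frac1\lambda\Big\langle\frac s{r_N}-1,\gamma_N\Big\rangle\le\tau H(Q|W^\tau).
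\end{equation}
The choice $Q=W^\tau$ shows that $\tau H(R_N|W^\tau)\le\gamma_N(\ST)/\lambda$, which is bounded. Hence $(R_N)$ is relatively compact. Pass to a subsequence with limit $R$. Then $H(R|W^\tau)\le\liminf H(R_N|W^\tau)<\infty$, so $R$ has marginal densities $r$. It remains to show that $R$ minimizes $G_{\lambda,h}$.

\bigskip

\underline{Step 2}: \emph{the limit.} Let $\varphi\in C_b(\ST)$. Expanding $(\sqrt s-\varphi r_N)^2\ge0$ gives
\begin{equation}\label{eq:square}
\frac s{r_N}\ge2\varphi\sqrt s-\varphi^2r_N .
\end{equation}
For the last term, the definitions of $r_N$ and $\gamma_N$ give
\[
\langle\varphi^2r_N,\gamma_N\rangle=\int_{\Omega\times\ST}\varphi(t,X_t)^2\,\Phi_h(X_t,y)\;R_N(\dd X)\,\nu_N(\dd t,\dd y).
\]
The integrand is a bounded continuous function of $(X,t,y)$, and $R_N\otimes\nu_N\to R\otimes\nu$ narrowly. Hence this quantity tends to $\langle\varphi^2r,\gamma\rangle$.

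We also have $\langle\varphi\sqrt s,\gamma_N\rangle\to\langle\varphi\sqrt s,\gamma\rangle$. Indeed, this is clear if $s$ is replaced by the function $\tilde s$ of Lemma~\ref{lem:density}. The replacement costs $O(\sqrt\eta)$ uniformly in $N$, because for every $t$ and every probability measure $\mu$,
\[
\big\langle|\sqrt s-\sqrt{\tilde s}|(t,\cdot),\Phi_h*\mu\big\rangle^2\le\big\langle|s-\tilde s|(t,\cdot),\Phi_h*\mu\big\rangle\le\|\Phi_h\|_\infty\,\eta .
\]
Inserting \eqref{eq:square} in \eqref{eq:foc} and letting $N\to\infty$, we obtain
\begin{equation}\label{eq:limit}
\tau H(R|W^\tau)+\frac1\lambda\big\langle2\varphi\sqrt s-\varphi^2r-1,\gamma\big\rangle\le\tau H(Q|W^\tau).
\end{equation}

\bigskip

\underline{Step 3}: \emph{the choice of $\varphi$.} Since $q$ is bounded, $\sqrt s$ and $r$ belong to $L^1(\gamma)$. Every bounded Borel function is the $\gamma$-almost everywhere limit of a bounded sequence in $C_b(\ST)$, so \eqref{eq:limit} holds for bounded Borel $\varphi$.

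Suppose that $G_{\lambda,h}(Q)<\infty$, so that $s>0$ holds $\gamma$-almost everywhere. Take $\varphi=\min(k,\sqrt s/r)$, with $\varphi=k$ where $r=0$. Then $2\varphi\sqrt s-\varphi^2r$ is nonnegative and increases to $s/r$ as $k\to\infty$, and therefore
\[
\tau H(R|W^\tau)+\frac1\lambda\Big\langle\frac sr-1,\gamma\Big\rangle\le\tau H(Q|W^\tau).
\]
In particular $r>0$ holds $\gamma$-almost everywhere. Add the finite number $\frac1\lambda\langle\ln(q/s),\gamma\rangle$ to both sides. Since $\ln(q/r)\le\ln(q/s)+s/r-1$, the result is $G_{\lambda,h}(R)\le G_{\lambda,h}(Q)$.
\end{proof}

\section{Recovering the law of the SDE}\label{sec:main}

\subsection{Two properties of the ground truth}

To let $\lambda,h\to0$ we need to know that the smoothed marginals of $P^\tau$ can be matched at almost no extra entropy, and that $P^\tau$ is determined by its marginals and its entropy.

\begin{lem}\label{lem:smooth}
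There are path-measures $Q^h$ with $Q^h_t=\Phi_h*P^\tau_t$ for all $t$ and
\[
\limsup_{h\to0}H(Q^h|W^\tau)\le H(P^\tau|W^\tau).
\]
\end{lem}

\begin{proof}
On $\mathbb R^g$, translate the whole path by one independent random vector of law $\mathcal N(0,h^2I)$. This Markov kernel sends $P^\tau$ to a law $Q^h$ with the required marginals, and it sends $\BM^{\mu_0}$ to $\BM^{\Phi_h*\mu_0}$. Hence
\begin{equation}\label{eq:contract}
H(Q^h|\BM^{\Phi_h*\mu_0})\le e^{\kappa h^2}H(P^\tau|\BM^{\mu_0})
\end{equation}
with $\kappa=0$. On a manifold, Appendix~\ref{app:manifold} constructs $Q^h$ satisfying \eqref{eq:contract} for a constant $\kappa$ depending only on $\X$. The chain rule \eqref{eq:chain} and Assumption~\ref{as:init} finish the proof.
\end{proof}

\begin{lem}\label{lem:ident}
If $R_t=P_t^\tau$ for all $t$ and $H(R|W^\tau)\le H(P^\tau|W^\tau)$, then $R=P^\tau$.
\end{lem}

\begin{proof}
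For $\psi\in C_c^\infty(\ST)$, let $P^\psi$ be the law of \eqref{eq:sde} with $\psi$ in place of $\Psi$. By Girsanov's theorem and It\^o's formula,
\[
\ln\frac{\dd P^\psi}{\dd W^\tau}=\ln\frac{\dd\mu_0}{\dd W_0^\tau}(X_0)+\frac1\tau\Big[\psi(0,X_0)-\psi(T,X_T)+\int_0^T\Big(\partial_t\psi+\frac\tau2\Delta\psi-\frac12|\nabla\psi|^2\Big)(t,X_t)\,\dd t\Big].
\]
Each term involves one time only, so the right-hand side has the same finite mean $c$ under $R$ and $P^\tau$. Therefore
\[
H(R|P^\psi)=H(R|W^\tau)-c\le H(P^\tau|W^\tau)-c=H(P^\tau|P^\psi).
\]
Pinsker's inequality, applied to both pairs, and \eqref{eq:girsanov} now give
\[
\|R-P^\tau\|_{\rm TV}^2\le2H(P^\tau|P^\psi)=\frac1\tau\int_0^T\big\langle|\nabla\Psi-\nabla\psi|^2(t,\cdot),P_t^\tau\big\rangle\,\dd t .
\]
The right-hand side can be made arbitrarily small. First truncate $\Psi$ at the levels $\pm k$, with $k$ large. On $\mathbb R^g$, next multiply by $\chi(x/n)$, where $\chi\in C_c^\infty$ equals $1$ near $0$ and $n$ is large. Finally mollify in $(t,x)$, using charts on a manifold. At each stage the gradients converge Lebesgue-almost everywhere and are dominated in $L^2(\dd t\,P^\tau_t)$. As each $P^\tau_t$ has a density, they converge in that space.
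\end{proof}

\subsection{The consistency theorem}

\begin{theo}\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:init} there is $h_0>0$ such that, for $\lambda>0$ and $0<h<h_0$, the functional \eqref{eq:F} built from \eqref{eq:phat} has a unique minimizer $R_{N,\lambda,h}$. Moreover, there are deterministic path-measures $R_{\lambda,h}$ with the following properties.
\begin{enumerate}
\item As $N\to\infty$, $R_{N,\lambda,h}\to R_{\lambda,h}$ narrowly, in probability. The convergence holds for all $(\lambda,h)$ at once on every realization satisfying the law of large numbers \eqref{eq:lln} with $p_t=P_t^\tau$, hence almost surely if $\delta_N\ln N\to0$.
\item As $(\lambda,h)\to(0,0)$ in any manner, $R_{\lambda,h}\to P^\tau$ narrowly.
\end{enumerate}
\end{theo}

\begin{proof}
Take $p_t=P^\tau_t$ in \eqref{eq:G}. By Lemma~\ref{lem:smooth}, we can choose $h_0$ so that $H(Q^h|W^\tau)$ is bounded for $h<h_0$. Then $G_{\lambda,h}(Q^h)=\tau H(Q^h|W^\tau)$ is finite. So is $F_{N,\lambda,h}(Q^h)$: on $\mathbb R^g$, $\Phi_h*\hat p_{t_i}$ is a finite Gaussian mixture and $\Phi_h*P^\tau_{t_i}\ge ce^{-C|x|^2}$ for some $c,C>0$, while on a compact manifold both densities are continuous and positive. Both functionals thus have unique minimizers, and we let $R_{\lambda,h}$ be that of $G_{\lambda,h}$. Point 1 follows from Proposition~\ref{prop:dense} and Corollary~\ref{cor:lln}; for convergence in probability, apply the proposition along subsequences on which \eqref{eq:lln} holds almost surely.

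For point 2, comparison with $Q^h$ gives
\begin{equation}\label{eq:compare}
\tau H(R_{\lambda,h}|W^\tau)+\frac1\lambda\int_0^TH\big(\Phi_h*P^\tau_t\,\big|\,(R_{\lambda,h})_t\big)\,\dd t\le\tau H(Q^h|W^\tau).
\end{equation}
The family $(R_{\lambda,h})$ is therefore relatively compact. Let $R$ be a limit point as $(\lambda,h)\to(0,0)$. Lower semicontinuity and Lemma~\ref{lem:smooth} give $H(R|W^\tau)\le H(P^\tau|W^\tau)$. The integral in \eqref{eq:compare} is $O(\lambda)$, so joint lower semicontinuity and Fatou's lemma give $\int_0^TH(P_t^\tau|R_t)\,\dd t=0$. Thus $R_t=P^\tau_t$ for almost every $t$, and for every $t$ by continuity of the paths. Lemma~\ref{lem:ident} shows that $R=P^\tau$.
\end{proof}

\begin{rem}
One may also let $\lambda\to0$ first and $h\to0$ afterwards. Indeed, \eqref{eq:compare} holds with $Q^h$ replaced by any law with the same marginals. At fixed $h$, the argument above then shows that $R_{\lambda,h}$ converges as $\lambda\to0$ to the unique such law of least entropy. By point 2, these limits tend to $P^\tau$.
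\end{rem}

\section{Discussion}

The proof separates the roles of the hypotheses. The lineage trees enter only through the law of large numbers \eqref{eq:lln}, so the theorem holds for any independent random probability measures $\hat p_{t_i}$ with finite support and mean $P^\tau_{t_i}$. The gradient form of the drift is used only in Lemma~\ref{lem:ident}. The limit $N\to\infty$ requires neither compactness of $\X$, nor a curvature bound, nor convergence of the moments of the data.

\bigskip

Like the earlier proof, ours gives no rate of convergence and needs an initial law of finite entropy. We have not addressed the separate results of~\cite{V} on death and subsampling, where the observed generation numbers can differ from the true ones and Proposition~\ref{prop:spine} no longer applies.

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.

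\bibitem{BaMo} A.~Baradat and L.~Monsaingeon. Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport. \emph{Arch. Ration. Mech. Anal.} 235 (2020).

\bibitem{CL} P.~Cattiaux and C.~L\'eonard. Minimization of the Kullback information of diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 83--132.

\bibitem{CZHS} L.~Chizat, S.~Zhang, M.~Heitz and G.~Schiebinger. Trajectory inference via mean-field Langevin in path space. \emph{NeurIPS}, 2022. arXiv:2205.07146.

\bibitem{DE} P.~Dupuis and R.~S.~Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{Fo} H.~F\"ollmer. Random fields and diffusion processes. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Lecture Notes in Math. 1362, Springer, 1988.

\bibitem{GCG} A.~Gu, E.~Chien and K.~Greenewald. Partially observed trajectory inference using optimal transport and a dynamics prior. \emph{ICLR}, 2025. arXiv:2406.07475.

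\bibitem{HH} R.~Hardy and S.~C.~Harris. A new formulation of the spine approach to branching diffusions. arXiv:math/0611054, 2006.

\bibitem{HSU} H.~Hess, R.~Schrader and D.~A.~Uhlenbrock. Kato's inequality and the spectral distribution of Laplacians on compact Riemannian manifolds. \emph{J. Differential Geom.} 15 (1980), 27--37.

\bibitem{LZKS} H.~Lavenant, S.~Zhang, Y.-H.~Kim and G.~Schiebinger. Toward a mathematical theory of trajectory inference. \emph{Ann. Appl. Probab.} 34 (2024), 428--500. arXiv:2102.09204.

\bibitem{Le} C.~L\'eonard. Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}, Lecture Notes in Math. 2046, Springer, 2012.

\bibitem{Li} B.~G.~Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11 (1983), 86--94.

\bibitem{Pf} J.~Pfanzagl. Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. \emph{J. Statist. Plann. Inference} 19 (1988), 137--158.

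\bibitem{vdG} S.~van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Ann. Statist.} 21 (1993), 14--44.

\bibitem{V} E.~Ventre, A.~Forrow, N.~Gadhiwala, P.~Chakraborty, O.~Angel and G.~Schiebinger. Trajectory inference for a branching SDE model of cell differentiation. arXiv:2307.07687, 2023.

\bibitem{YKS1} R.~Yao, Y.-H.~Kim and G.~Schiebinger. Convergence rate of the solution of multi-marginal Schr\"odinger bridge problem with marginal constraints from SDEs. arXiv:2507.09151, 2025.

\bibitem{YKS2} R.~Yao, Y.-H.~Kim and G.~Schiebinger. Quantitative stability of many-marginal Schr\"odinger bridge. arXiv:2604.15191, 2026.

\bibitem{YNCY} R.~Yao, A.~Nitanda, X.~Chen and Y.~Yang. Learning density evolution from snapshot data. arXiv:2502.17738, 2025.

\end{thebibliography}

\appendix

\section{Smoothing the marginals on a compact manifold}\label{app:manifold}

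Translations are not available on a general manifold. We smooth the flux instead, as is customary for the continuity equation (\cite{AGS}, Section 8.1). Choose $\kappa\ge0$ with $\mathrm{Ric}\ge-\kappa$. Let $\vec\Phi_h$ be the heat operator of the Hodge Laplacian at time $h^2/2$, acting on vector fields identified with $1$-forms. It has a smooth kernel and satisfies, for every integrable vector field $J$,
\[
\dive(\vec\Phi_hJ)=\Phi_h*\dive J,\qquad|\vec\Phi_hJ|\le e^{\kappa h^2/2}\,\Phi_h*|J| .
\]
The identity holds because the Hodge Laplacian commutes with the codifferential. The inequality is the semigroup domination theorem~\cite{HSU}.

Let $p_t$ be the density of $P_t^\tau$, and let $v=-\nabla\Psi$, which is bounded. Set
\[
q_t=\Phi_h*p_t,\qquad v^h_t=\vec\Phi_h(p_tv_t)/q_t .
\]
The kernels are smooth and $\Phi_h$ is bounded below, so $v^h$ is bounded and Lipschitz in $x$, uniformly in $t$. Applying $\Phi_h*$ to the Fokker--Planck equation $\partial_tp=\frac\tau2\Delta p-\dive(pv)$ gives $\partial_tq=\frac\tau2\Delta q-\dive(qv^h)$. By uniqueness for this linear equation, the law $Q^h$ of the diffusion with drift $v^h$, diffusivity $\tau$ and initial law $q_0$ has marginals $q_t$. The domination bound and the Cauchy--Schwarz inequality give
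\[
|v_t^h|^2q_t\le e^{\kappa h^2}\,\frac{\big(\Phi_h*(p_t|v_t|)\big)^2}{\Phi_h*p_t}\le e^{\kappa h^2}\,\Phi_h*(p_t|v_t|^2).
\]
Integrating over $\ST$ and using \eqref{eq:girsanov} proves \eqref{eq:contract}.

\section{Almost sure convergence needs a condition on the timepoints}\label{app:as}

The statement in~\cite{V} does not specify the stochastic mode of convergence. The following example, which is not used in the proof, shows that Theorem~\ref{thm:main} cannot assert almost sure convergence under the sole condition $\delta_N\to0$.

Take $\X=\mathbb R/\mathbb Z$, $T=1$, $\Psi=b=0$, $K_i=1$ and $\mu_0=W_0^\tau$ uniform, with independent datasets for different $N$. Then $R_{\lambda,h}=W^\tau$. Let $n$ be the largest integer with $n^n\le N$. Place $n$ timepoints at $0,\frac1n,\dots,\frac{n-1}n$ and all the others in $[1-\frac1N,1]$. With probability $n^{-n}\ge1/N$, the cells seen at the first $n$ timepoints all lie in $[0,\frac1n]$. By the second Borel--Cantelli lemma, almost surely this happens for infinitely many $N$.

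Along these $N$, \eqref{eq:lln} holds with $p_t$ the Dirac mass at $0$. By Proposition~\ref{prop:dense}, the estimator tends along them to the minimizer of the corresponding functional \eqref{eq:G}. For fixed $h$ and small $\lambda$, this minimizer is not $W^\tau$. Indeed, the value at $W^\tau$ is a positive multiple of $1/\lambda$, whereas the value at the stationary diffusion with drift $\frac\tau2\nabla\ln\Phi_h(\cdot,0)$ is finite and independent of $\lambda$.

\end{document}
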